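# A characterization of the data distributions for which the learned noise predictor $\epsilon_\theta(x_t,t)$ repeats at two timesteps in denoising diffusion probabilistic models (DDPMs)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DDPM learns one noise predictor $\epsilon_\theta(\cdot,t)$ for each timestep. We ask when two of these are the same function. In every dimension, and with no assumption on the data, we prove that $\epsilon_\theta(\cdot,s)=\epsilon_\theta(\cdot,t)$ for exactly one data distribution: the centered isotropic Gaussian of variance $\sigma_s\sigma_t/(1+\sigma_s\sigma_t)$, where $\sigma_t=\sqrt{1-\bar\alpha_t}$. Hence three timesteps never share a predictor. We also prove a dimension-free stability estimate whose constant and tail condition are both optimal. The rigidity depends on the training target. For the denoiser and the rectified-flow velocity, non-Gaussian data with a repeated predictor exist when an explicit ratio is an integer, and do not exist when it is irrational.

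## 1 Introduction

In a DDPM [9], the optimal noise predictor is a posterior mean and also a multiple of the score:
$$\epsilon_\theta(x,t)=\mathbb E[\epsilon_t\mid x_t=x]=-\sigma_t\nabla\log q_t(x).\tag{1.1}$$
Yun [16] derives both equalities by minimizing the loss over all functions at a fixed timestep, and remarks that the minimizer changes with $t$. The minimization problems certainly change, but their solutions need not. This leads to the following question: *for which data distributions does one function minimize the loss at two different timesteps?*

Sun et al. [15] found that many diffusion models still work when the timestep is withheld from the network. Sahraee-Ardakan et al. [13] study the resulting optimal predictor, and Chávez [6] shows that its normalized loss is asymptotically optimal. These works do not decide when the timestep is exactly redundant. Liu [11] studies a different two-level question, and proves that one regularizer cannot represent the posterior mean at two noise levels for a nontrivial compactly supported prior.

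Analytically, our question concerns the equation $q_s=Cq_t^{\,p}$ with $p=\sigma_t/\sigma_s$. This is an Euler–Lagrange equation for a Gaussian kernel. Lieb [10] showed that such kernels have Gaussian maximizers, but a data distribution need not maximize anything. The classification of decaying positive solutions is known for the local analogue, the logarithmic Schrödinger equation [7].

In this work we answer the question without assuming extremality, symmetry, log-concavity or moments. The proof shows that, after a linear function is subtracted, the predictor at time $t$ is obtained from the predictor at time $s$ by a contraction in a suitable weighted space.

We first fix the notation. Let $q_0$ be any probability measure on $\mathbb R^d$, and let
$$x_t=a_tx_0+\sigma_t\epsilon_t,\qquad x_0\sim q_0,\qquad \epsilon_t\sim\mathcal N(0,I)\ \text{ independent of }x_0.$$
The density $q_t$ of $x_t$ is positive and real analytic, and we define $\epsilon_\theta$ at every point by (1.1). Fix two timesteps $s<t$ with
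$$0<a_t\le a_s,\qquad 0<\sigma_s<\sigma_t.$$
A DDPM has $a_t=\sqrt{\bar\alpha_t}$ and $\sigma_t=\sqrt{1-\bar\alpha_t}$, with $\bar\alpha_t\in(0,1)$ strictly decreasing. The setting also includes the variance-exploding schedule $a_t=1$ [14] and the rectified flow $a_t=1-\sigma_t$ [12]. Put
$$a=\frac{a_t}{a_s},\qquad \tau=\sigma_t^2-a^2\sigma_s^2,\qquad k=\frac{\sigma_t-a^2\sigma_s}{\tau},\qquad v=\frac{\sigma_s\sigma_t(\sigma_t-\sigma_s)}{a_s^2\sigma_t-a_t^2\sigma_s}.$$
In a DDPM these formulas give
$$k=\frac{1+\sigma_s\sigma_t}{\sigma_s+\sigma_t},\qquad v=\frac{\sigma_s\sigma_t}{1+\sigma_s\sigma_t}.\tag{1.2}$$

**Theorem 1.1.** *The equality $\epsilon_\theta(x,s)=\epsilon_\theta(x,t)$ holds on a set of positive Lebesgue measure if and only if $q_0=\mathcal N(\mu,vI)$, where $\mu=0$ if $a<1$ and $\mu$ is arbitrary if $a=1$. In that case it holds everywhere.*

The proof is given in Section 2. For bounded data, the two predictors are easily separated by letting $|x|\to\infty$. The difficulty lies in excluding unbounded non-Gaussian data.

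The next theorem is a quantitative form of Theorem 1.1. Define
$$m(x)=q_s(x)\,q_t(x)\exp\Big(\frac{(1-a^2)|x|^2}{2\tau}\Big),\qquad \Lambda=\frac{\sigma_t}{a_t}-\frac{\sigma_s}{a_s}>0.$$

**Theorem 1.2.** *Let $a<1$.*

*(a) If the measure $m(x)\,dx$ has finite moments of all orders, then for $1\le r<\infty$,*
$$(1-a)\,\|\epsilon_\theta(x,s)-kx\|_{L^r(m)}\le\|\epsilon_\theta(x,s)-\epsilon_\theta(x,t)\|_{L^r(m)}\le(1+a)\,\|\epsilon_\theta(x,s)-kx\|_{L^r(m)}.$$
*In a DDPM the hypothesis holds whenever $\mathbb E e^{|x_0|^2/4}<\infty$, and so for all bounded data.*

*(b) Suppose that $\delta=\sup_x|\epsilon_\theta(x,s)-\epsilon_\theta(x,t)|$ is finite and that $\mathbb E e^{\delta|x_0|/\Lambda}<\infty$. Then*
$$\sup_x|\epsilon_\theta(x,s)-kx|\le\frac{\delta}{1-a}.$$

*(c) The constant $1-a$ is optimal in (a) and (b). For every $\vartheta<1$, statement (b) is false with the weaker hypothesis $\mathbb E e^{\vartheta\delta|x_0|/\Lambda}<\infty$.*

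The constants do not depend on $d$. The tail condition in (b) is empty when $\delta=0$, which is why Theorem 1.1 needs no moments. For DDPMs we obtain the following consequence.

**Corollary 1.3.** *Consider a DDPM with $T$ timesteps.*

*(i) Unless $q_0$ is a centered isotropic Gaussian, the $T$ predictors are pairwise distinct.*

*(ii) For every $q_0$, no three predictors coincide. If $T\ge3$, the best predictor that does not receive $t$ has strictly larger total loss than $\epsilon_\theta$.*

*(iii) If $q_0$ has all exponential moments, no three predictors have pairwise bounded differences.*

*Proof of Corollary 1.3.* Part (i) follows from Theorem 1.1. Take $s<t<t'$. Since $\sigma_s<1$, the slope $k$ in (1.2) is strictly decreasing in $\sigma_t$. Under the assumption of either (ii) or (iii), Theorem 1.2(b) applied to $(s,t)$ and $(s,t')$ would put $\epsilon_\theta(\cdot,s)$ within bounded distance of two different linear maps. This is impossible.

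The excess loss of a single function $f$ is $\sum_j\int|f-\epsilon_\theta(\cdot,j)|^2q_j$. It is minimized by $f=\sum_jq_j\epsilon_\theta(\cdot,j)/\sum_jq_j$, and it vanishes only if all the predictors coincide. $\square$

In (i), "distinct" cannot be replaced by "linearly independent". If $d=1$ and the data density is proportional to $(x^2+9)e^{-x^2/6}$, then
$$q_t(x)\propto\Big(x^2+\tfrac13\big(4/\bar\alpha_t+13+10\bar\alpha_t\big)\Big)e^{-x^2/(2+4\bar\alpha_t)}.$$
Thus $\epsilon_\theta(x,s)/\sigma_s-\epsilon_\theta(x,t)/\sigma_t$ is a multiple of $x$ whenever $\bar\alpha_s\bar\alpha_t=2/5$. Two such pairs give a linear relation among four predictors.

Finally we change the training target. For $A\ge0$ and $B>0$, let
$$z_\theta(x,t)=\mathbb E[A\epsilon_t-Bx_0\mid x_t=x],\qquad \omega_t=\sigma_t\Big(A+B\frac{\sigma_t}{a_t}\Big).$$
Up to sign, the case $A=0$, $B=1$ is the denoiser. The case $A=B=1$ with $a_t=1-\sigma_t$ is the rectified-flow velocity.

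**Theorem 1.4.** *Let $a<1$ and $p=\omega_t/\omega_s$, so that $p>1$.*

*(a) If $p$ is an integer, then in every dimension there is a non-Gaussian $q_0$ with $z_\theta(\cdot,s)=z_\theta(\cdot,t)$.*

*(b) If $p$ is irrational, then $z_\theta(\cdot,s)=z_\theta(\cdot,t)$ implies that $q_0$ is Gaussian, possibly degenerate.*

The proof is given in Section 3. For example, some non-Gaussian distribution has the same rectified-flow velocity field at $\sigma=1/3$ and $\sigma=1/2$. However small $B/A>0$ is, there are DDPM noise levels with $p=2$. So within this family of targets, only the pure noise target $B=0$ forces Gaussian data at every pair of noise levels. We do not settle the case of rational non-integer $p$ when $B>0$.

## 2 Proof of Theorems 1.1 and 1.2

In this section $p=\sigma_t/\sigma_s>1$. For $j\in\{s,t\}$ write
$$e_j=\epsilon_\theta(\cdot,j),\qquad R_j(x)=e_j(x)-kx.$$
Let $\gamma_\tau$ be the density of $\mathcal N(0,\tau I)$, and let $Z$ be a standard Gaussian vector. The constants $C,c>0$ may depend on $d$, $q_0$ and the two timesteps, and may change from line to line.

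Since $x_t$ has the law of $ax_s+\sqrt\tau Z$,
$$q_t(y)=\int q_s(x)\gamma_\tau(y-ax)\,dx.\tag{2.1}$$
The posterior of $x_s$ given $x_t=y$ defines the Markov operator
$$K\phi(y)=\frac1{q_t(y)}\int\phi(x)\,q_s(x)\gamma_\tau(y-ax)\,dx.$$

**Lemma 2.1.** *For every $q_0$, the following hold.*

*(i) $|R_s(x)|\le C(1+|x|)$.*

*(ii) $R_t=aKR_s$.*

*(iii) There is a positive symmetric function $\Pi(x,y)$ with $\int\phi(x)\Pi(x,y)\,dx=m(y)K\phi(y)$. In particular, $\int K\phi\;m=\int\phi\;m$ for all $\phi\ge0$.*

Part (ii) combines Tweedie's formula with Blachman's identity for the score of a sum [3]. Combinations of these two identities adapted to a Gaussian are used for variance reduction in [8].

*Proof.* (i) Jensen's inequality and Bayes' formula give
$$e^{|e_s(x)|^2/2}\le\mathbb E\big[e^{|\epsilon_s|^2/2}\mid x_s=x\big]=\frac{(2\pi\sigma_s^2)^{-d/2}}{q_s(x)}.$$
Also $q_s(x)\ge ce^{-|x|^2/\sigma_s^2}$, because $|x-a_sx_0|^2\le2|x|^2+2|a_sx_0|^2$. This proves (i).

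(ii) Differentiating (2.1) gives
$$e_t(y)=\frac{\sigma_t}{\tau}\big(y-aK(\mathrm{id})(y)\big).$$
We also have $\nabla_y\gamma_\tau(y-ax)=-a^{-1}\nabla_x\gamma_\tau(y-ax)$. Since $q_s$ and $\nabla q_s$ are bounded, we may integrate by parts to obtain $e_t=(p/a)Ke_s$. Therefore
$$aKR_s(y)=\frac{a^2}{p}e_t(y)-k\Big(y-\frac\tau{\sigma_t}e_t(y)\Big)=\frac{a^2\sigma_s+k\tau}{\sigma_t}\,e_t(y)-ky=R_t(y).$$

(iii) Take
$$\Pi(x,y)=q_s(x)q_s(y)\gamma_\tau(y-ax)\,e^{(1-a^2)|y|^2/2\tau}=\frac{q_s(x)q_s(y)}{(2\pi\tau)^{d/2}}\exp\frac{2a\,x\cdot y-a^2|x|^2-a^2|y|^2}{2\tau}.$$
The first expression gives the integral formula, and the second shows the symmetry. Its two marginals are therefore both $m$, which gives the last assertion. $\square$

*Proof of Theorem 1.2(a).* By Lemma 2.1(i), $R_s\in L^r(m)$. By parts (ii) and (iii) and Jensen's inequality,
$$\int|R_t|^r\,m\le a^r\int K(|R_s|^r)\,m=a^r\int|R_s|^r\,m.$$
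Since $e_s-e_t=R_s-R_t$, both inequalities follow from the triangle inequality.

In a DDPM we have $\tau=1-a^2$, so $m=q_sq_te^{|x|^2/2}$. Moreover,
$$\frac{|x-a_jx_0|^2}{2\sigma_j^2}+\frac{|x_0|^2}4\ge\frac{|x|^2}{2(\sigma_j^2+2a_j^2)}=\frac{|x|^2}{2(1+\bar\alpha_j)}.$$
If $\mathbb Ee^{|x_0|^2/4}<\infty$, it follows that $q_j(x)\le Ce^{-|x|^2/(2+2\bar\alpha_j)}$. Since $\bar\alpha_j<1$, we get $m(x)\le Ce^{-c|x|^2}$. $\square$

For general data, $m$ may have infinite mass. The next lemma shows that near-equality of the predictors itself forces the required decay.

**Lemma 2.2.** *Under the hypotheses of Theorem 1.2(b), $m(x)\le Ce^{-c|x|^2}$.*

*Proof.* By (1.1), $|\nabla(\log q_s-p\log q_t)|\le\delta/\sigma_s$. Hence
$$q_s(x)\le Cq_t(x)^pe^{\delta|x|/\sigma_s}.\tag{2.2}$$
Put $\ell=\delta/(a_s\Lambda)$ and $h(x)=q_s(x)e^{\ell|x|}$. Since $a_s\Lambda=\sigma_s(p/a-1)$, we have $\ell+\delta/\sigma_s=p\ell/a$. Thus (2.2) becomes
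$$h(y)^{1/p}\le Cq_t(y)e^{\ell|y|/a}.\tag{2.3}$$
We also have
$$h(x)\le\mathbb E\Big[\gamma_{\sigma_s^2}(x-a_sx_0)\,e^{\ell|x-a_sx_0|}\,e^{\delta|x_0|/\Lambda}\Big].$$
By the tail hypothesis and dominated convergence, $h$ is bounded and tends to zero at infinity. So $H(\rho)=\sup_{|x|\ge\rho}h(x)$ tends to zero as $\rho\to\infty$.

Write (2.1) as $q_t(y)=a^{-d}\,\mathbb E\,q_s(\xi)$, where $\xi=(y-\sqrt\tau Z)/a$. Then (2.3) gives
$$h(y)^{1/p}\le C\,\mathbb E\big[h(\xi)\,e^{\ell\sqrt\tau|Z|/a}\big].$$
If $|y|\ge\rho$ and $\sqrt\tau|Z|\le(1-a)\rho$, then $|\xi|\ge\rho$. The event $\sqrt\tau|Z|>(1-a)\rho$ contributes at most $Ce^{-c\rho^2}$. Therefore
$$H(\rho)^{1/p}\le CH(\rho)+Ce^{-c\rho^2}.$$
Since $p>1$ and $H(\rho)\to0$, the first term on the right is at most half of the left side for large $\rho$. Thus $q_s$ has Gaussian decay.

Let $\bar\nu>0$ be the supremum of all $\nu$ for which $q_s(x)e^{\nu|x|^2/2}$ is bounded. It is finite by the lower bound on $q_s$ in the proof of Lemma 2.1. For $0<\nu<\bar\nu$, formula (2.1) gives
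$$q_t(y)\le C\exp\Big(-\frac{\nu}{a^2+\tau\nu}\cdot\frac{|y|^2}{2}\Big).$$
Inserting this in (2.2) and letting $\nu\uparrow\bar\nu$, we obtain $\bar\nu\ge p\bar\nu/(a^2+\tau\bar\nu)$. Hence
$$\bar\nu\ge\frac{p-a^2}{\tau}>\frac{1-a^2}\tau.$$
Since $q_t$ is bounded, the lemma follows. $\square$

*Proof of Theorem 1.2(b).* Lemma 2.2 allows us to apply part (a). It gives
$$(1-a)\|R_s\|_{L^r(m)}\le\delta\Big(\int m\Big)^{1/r}.$$
Let $r\to\infty$. Since $m>0$ and $R_s$ is continuous, the left side tends to $(1-a)\sup|R_s|$. $\square$

*Proof of Theorem 1.1.* A direct calculation gives $a_s^2v+\sigma_s^2=\sigma_s/k$. Thus, if $q_0=\mathcal N(\mu,vI)$, Lemma 2.1(ii) shows that
$$R_s=-ka_s\mu,\qquad R_t=-ka_t\mu.\tag{2.4}$$
The two predictors therefore agree exactly when $(1-a)\mu=0$.

Conversely, suppose that $e_s=e_t$ on a set of positive measure. By analyticity, they agree everywhere. It suffices to show that $R_s$ is constant. Indeed, $q_s$ is then Gaussian with covariance $(\sigma_s/k)I$, and dividing characteristic functions gives $q_0=\mathcal N(\mu,vI)$ for some $\mu$.

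If $a<1$, Theorem 1.2(b) with $\delta=0$ gives $R_s=0$.

Let $a=1$. Then $R_s=KR_s$ and $\Pi(x,y)=q_s(x)q_s(y)\gamma_\tau(x-y)\le Cq_s(x)\gamma_\tau(x-y)$. Let $\phi$ be a component of $R_s$. We have
$$|\phi(x)-\phi(y)|\le|e_s(x)|+|e_s(y)|+k|x-y|,$$
and $\int|e_s|q_s\le\mathbb E|\epsilon_s|<\infty$. By the bound on $\Pi$ and its symmetry, $\phi(x)-\phi(y)$ is integrable against $\Pi$.

For each $y$, Lemma 2.1(iii) gives $\int(\phi(x)-\phi(y))\Pi(x,y)\,dx=0$. Multiply by $\arctan\phi(y)$, integrate in $y$, and symmetrize. The result is
$$\iint\big(\phi(x)-\phi(y)\big)\big(\arctan\phi(x)-\arctan\phi(y)\big)\,\Pi(x,y)\,dx\,dy=0.$$
The integrand is nonnegative and $\Pi>0$, so $\phi$ is constant. $\square$

**Remark.** The argument for $a=1$ uses only that $q_s$ is a positive bounded density with a bounded, continuous and integrable gradient. It therefore shows that, for $p>1$, every positive solution of $g=\gamma_\tau*g^p$ with $g^p\in L^1$ is a Gaussian. This is the static equation of the $p$-adic string, whose Gaussian solution appears in [5].

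*Proof of Theorem 1.2(c).* Take $q_0=\mathcal N(\mu,vI)$ with $\mu\ne0$. Then $m$ has Gaussian decay, since $k/\sigma_s=(p-a^2)/\tau>(1-a^2)/\tau$. By (2.4), equality holds in (b) and in the first inequality of (a).

For the tail condition, first let $d=1$. For $0<\eta<1$, let $q_0$ have density proportional to $e^{-\psi(\eta x)}$, where
$$\psi(0)=0,\qquad\psi'(y)=\operatorname{sgn}(y)\big(1-(1+|y|)^{-\eta}\big).$$
Then $|\psi'|\le1$, $|\psi''(y)|\le\eta$, $|y\psi''(y)|\le\eta$, and $\psi(y)/|y|\to1$ at infinity. Integration by parts gives
$$e_j(x)=\eta\,\frac{\sigma_j}{a_j}\,\mathbb E[\psi'(\eta x_0)\mid x_j=x].$$

Given $x_j=x$, the density of $\epsilon_j$ is a standard Gaussian density times a function whose logarithm is $(\sigma_j/a_j)$-Lipschitz. So $\mathbb E[|\epsilon_j|\mid x_j=x]$ is bounded uniformly in $x$ and $\eta$. Since $x_0=(x-\sigma_j\epsilon_j)/a_j$, it follows that
$$e_j(x)=\eta\,\frac{\sigma_j}{a_j}\big(\psi'(\eta x/a_j)+O(\eta)\big)$$
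uniformly in $x$. Also $|\psi'(y/a_t)-\psi'(y/a_s)|\le\eta\log(1/a)$. Hence $\delta\le\eta(\Lambda+O(\eta))$.

For fixed $\vartheta<1$ and small $\eta$, we get $\vartheta\delta/\Lambda<\eta$, so $\mathbb Ee^{\vartheta\delta|x_0|/\Lambda}<\infty$. However, $e_s$ is bounded, so $R_s$ is unbounded. For $d>1$, take the product of this example with $\mathcal N(0,vI_{d-1})$, which leaves $\delta$ unchanged. $\square$

## 3 Proof of Theorem 1.4

Now $p=\omega_t/\omega_s$. Formula (1.1) and the relation $x_0=(x_t-\sigma_t\epsilon_t)/a_t$ give
$$z_\theta(x,t)=-\omega_t\nabla\log q_t(x)-Bx/a_t.$$
Therefore $z_\theta(\cdot,s)=z_\theta(\cdot,t)$ if and only if
$$q_s(x)=Cq_t(x)^pe^{\kappa|x|^2/2},\qquad\kappa=\frac B{\omega_s}\Big(\frac1{a_t}-\frac1{a_s}\Big)>0.\tag{3.1}$$

*Proof of (b).* Fix $x,u\in\mathbb R^d$. The functions $f_j(\zeta)=q_j(x+\zeta u)$ extend to entire functions with $|f_j(\zeta)|\le Ce^{C|\operatorname{Im}\zeta|^2}$. By (3.1), the meromorphic function $f_s'/f_s-pf_t'/f_t$ is affine. At a zero of $f_t$, comparison of residues would express $p$ as a ratio of two integers. Hence $f_t$ has no zeros.

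By Hadamard's factorization theorem, $\log f_t$ is a polynomial of degree at most two. This holds on every line, so $\log q_t$ is quadratic. Dividing characteristic functions shows that $q_0$ is Gaussian. $\square$

For (a), we need a bounded non-Gaussian solution of an auxiliary equation. For $w>1$ it is the distribution function of the maximum of a discounted branching random walk, an object studied by Athreya [2]. We obtain it by the standard contraction method (see [1]).

**Lemma 3.1.** *Let $p\ge2$ be an integer, $w\ge1$ and $b>0$. There are $C>0$ and a bounded positive continuous function $g$ on $\mathbb R$, with $\log g$ not a polynomial, such that*
$$g(y)=C\,\mathbb E\big[g(wy+bZ)^p\big].\tag{3.2}$$

*Proof.* Suppose first that $w>1$. Consider the map that sends the law of a real random variable $M$ to the law of
$$\big(\max(M_1,\dots,M_p)+bZ\big)/w,$$
where the $M_i$ are independent copies of $M$, independent of $Z$. Since $|\max_iM_i-\max_iM_i'|^r\le\sum_i|M_i-M_i'|^r$, this map is $(p^{1/r}/w)$-Lipschitz in the Wasserstein metric $W_r$. For large $r$ it is a contraction, so it has a fixed point.

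The distribution function $g$ of the fixed point satisfies (3.2) with $C=1$. It is positive and continuous because of the Gaussian term. Its limits are $0$ and $1$, so $\log g$ is not a polynomial.

Now let $w=1$. On the circle of length $L>1$, define $G\phi(y)=\mathbb E\,\phi(y+bZ)$, and put $r=1+1/p$. Maximize $Q(\phi)=\langle\phi,G\phi\rangle$ over $\phi\ge0$ with $\|\phi\|_r\le1$. The operator $G$ is compact from $L^r$ to the continuous functions, so a maximizer $\phi$ exists, and $\|\phi\|_r=1$.

Let $\phi^+=(G\phi)^p/\|G\phi\|_{p+1}^p$, so that $\|\phi^+\|_r=1$. Hölder's inequality and the positive semidefiniteness of $G$ give
$$Q(\phi)\le\|G\phi\|_{p+1}=\langle\phi^+,G\phi\rangle\le\sqrt{Q(\phi^+)Q(\phi)}\le Q(\phi).$$
Equality in Hölder's inequality forces $\phi=\phi^+$. Thus $g=G\phi$ solves (3.2).

The constant function of norm one has $Q=L^{-(p-1)/(p+1)}$. The indicator of a unit interval has $Q$ bounded below independently of $L$. For large $L$, therefore, $\phi$ and $g$ are nonconstant and periodic. $\square$

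*Proof of (a).* It suffices to treat $d=1$, since product measures then give every dimension. We first solve (2.1) and (3.1) for a density $q_s$, and then show that this density comes from a data distribution.

*Step 1: the Gaussian solutions.* For $\nu\ge0$ put
$$\nu'=\frac{\nu}{a^2+\tau\nu},\qquad\Phi(\nu)=p\nu'-\kappa.$$
The function $\Phi$ is increasing, bounded and strictly concave, with $\Phi(0)<0$. Moreover,
$$\omega_s\big(\Phi(\nu)-\nu\big)=A(\sigma_t\nu'-\sigma_s\nu)+B\Big(\frac{\sigma_t^2\nu'-1}{a_t}-\frac{\sigma_s^2\nu-1}{a_s}\Big).$$
Let $\nu_1=a(1-a)/\tau$. Then $\nu_1<\sigma_s^{-2}$, because $a\sigma_s^2<\sigma_t^2$. We evaluate the last display at two points.

- At $\nu=\nu_1$, we have $\nu'=\nu_1/a$. The $B$ term vanishes, and the $A$ term is $A\nu_1(\sigma_t/a-\sigma_s)\ge0$.
- At $\nu=\sigma_s^{-2}$, we have $\nu'=\sigma_t^{-2}$. The $B$ term vanishes, and the $A$ term is $A(1/\sigma_t-1/\sigma_s)\le0$.

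Both inequalities are strict if $A>0$, and both are equalities if $A=0$. In either case $\Phi$ has exactly two fixed points, and they satisfy
$$0<\nu_-\le\nu_1<\nu_+\le\sigma_s^{-2}.$$

*Step 2: a non-Gaussian solution.* Set
$$w=\frac a{a^2+\tau\nu_-}\ge1,\qquad b^2=\frac\tau{a^2+\tau\nu_-},$$
and take $g$ from Lemma 3.1. Let $q_s$ be the probability density proportional to $e^{-\nu_-x^2/2}g(x)^p$, and define $q_t$ by (2.1). Completing the square and using (3.2), we obtain
$$q_t(y)\propto e^{-\nu_-'y^2/2}\,\mathbb E\big[g(wy+bZ)^p\big]\propto e^{-\nu_-'y^2/2}g(y).$$
Since $p\nu_-'-\kappa=\nu_-$, equation (3.1) holds. The density $q_s$ is not Gaussian, because $\log g$ is not a polynomial.

*Step 3: recovering the data.* Say that a probability density $f$ has *class* $\nu>0$ if it is the convolution of a probability measure with $\mathcal N(0,1/\nu)$. Equivalently, $f(x)e^{\nu x^2/2}$ is the two-sided Laplace transform of a positive measure.

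Since $p$ is an integer, the $p$th power of such a transform is the transform of a convolution power. So (3.1) shows that if $q_t$ has class $\lambda$ and $p\lambda>\kappa$, then $q_s$ has class $p\lambda-\kappa$. Also, by (2.1), $q_t$ has class $1/\tau$, and it has class $\nu'$ whenever $q_s$ has class $\nu$.

It follows that $q_s$ has class $\lambda_n$ for all $n$, where
$$\lambda_0=p/\tau-\kappa=\Phi(\infty),\qquad\lambda_{n+1}=\Phi(\lambda_n).$$
This sequence decreases to $\nu_+$. The characteristic functions $\widehat{q_s}(\xi)e^{\xi^2/2\lambda_n}$ converge pointwise to a continuous function. By Lévy's continuity theorem, $q_s$ has class $\nu_+$.

Finally, $1/\nu_+\ge\sigma_s^2$. So $q_s$ is the density of $a_sx_0+\sigma_s\epsilon_s$ for some probability measure $q_0$. This measure is non-Gaussian and satisfies (3.1). $\square$

**Remark.** The time-dependent target $a_t\epsilon_t-\sigma_tx_0$ is not covered by Theorem 1.4. In a DDPM with $\sigma_t/a_t=2\sigma_s/a_s$, equality of its two predictors is the fixed-point equation of Dyson's hierarchical model, studied in [4]. We do not pursue that case here.
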